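# The Exact Worst-Case Performance of the Capacity-Adjusted Index for Prioritizing Hepatitis C Treatment in Prisons

Claude

*Autonomous unpublished manuscript*

Prisons that cannot afford to treat every inmate with hepatitis C must rank their patients. The capacity-adjusted index of Ayer et al. (2019) scores a patient by the benefit of treating him now, assuming that he would otherwise be treated in each later period with probability $M/N'$. Here $M$ is the capacity and $N'$ is the current number of eligible patients. We ask how much can be lost by acting on this forecast, which the policy itself does not fulfill. We assume that mortality and rewards are monotone in health state, that the cure probability is common to all patients, and that admissions are exogenous. We prove that the index earns at least a fraction
$$\frac{1-\delta}{2-\delta}=0.2875\ldots$$
of the optimal gain in quality-adjusted life years, where $\delta=0.5963\ldots$ is the Euler–Gompertz constant. When admissions may vary over time and the sizes of sentences and rewards are unrestricted, this constant is exact for every capacity, cure probability and discount factor. We also show that: 1) the guarantee rises to $1/3$ if the eligible population never grows, and no general guarantee above $1/3$ holds in that case or under i.i.d. admissions; 2) with a perfect cure, a forecast $a(N')$ has a positive guarantee if and only if $N'a(N')$ is bounded; and 3) the health state, myopic and Whittle's index policies have no positive guarantee, even with a perfect cure.

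*Key words:* hepatitis C; treatment prioritization; restless bandits; index policies; worst-case analysis.

## 1. Introduction

Hepatitis C virus (HCV) infection is concentrated in U.S. prisons, where Ayer et al. (2019) report a prevalence of about 17%. Current drugs cure more than 95% of patients. In the setting they study, however, the budget covers only a small share of infected inmates each year, while those who wait may become sicker or be released.

Ayer et al. model this problem as a restless bandit. They first derive a closed-form score: the benefit of treating a patient now if he would receive no later treatment in prison. They then adjust the score for capacity, by supposing that he would be treated in each later period with probability $\alpha=M/N'$. In their simulations, this *capacity-adjusted index* outperforms prioritization by health state, a myopic policy and Whittle's index.

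The forecast behind the index is wrong in two ways. First, the policy does not hold a lottery, so a patient who is passed over because he can be treated later may be passed over in every period. Second, $N'$ changes, so a delay that looked safe in a small population may become costly in a large one. In this study, we ask whether these errors can erase almost all of the benefit of the program and, if not, exactly how much they can cost.

We measure performance by the gain in quality-adjusted life years (QALYs) over no treatment. With monotone mortality and rewards, a common cure probability and exogenous admissions, we prove that the index earns at least $(1-\delta)/(2-\delta)$ of the optimal gain, where
$$\delta=\int_0^\infty \frac{e^{-y}}{1+y}\,dy=0.596347\ldots$$
is the Euler–Gompertz constant (see Lagarias 2013). The reason is that the forecast corrects itself: each postponed patient raises $N'$ and so makes further postponement less attractive. We then construct instances, with time-varying admissions and long sentences, that approach this constant for every capacity, cure probability and discount factor.

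The result has two implications for the choice of a rule. Of the four policies that Ayer et al. compare, theirs is the only one with a positive worst-case guarantee. On the other hand, the adjustment has a price, because the unadjusted closed-form score guarantees $1/2$.

We review related work in §2 and give the model in §3. In §4, we prove the guarantee and its tightness. In §5, we study other populations and other rules, and in §6 we conclude.

## 2. Literature Review

Our work is closest to Ayer et al. (2019), to whom the model and the index are due. They establish indexability and structural properties of Whittle's index, and they evaluate the capacity-adjusted index by simulation. To our knowledge, no performance guarantee for that index was known.

A second stream gives constant-factor guarantees for greedy rules. Chan and Farias (2009) show that maximizing the immediate expected reward earns half of the optimum in a broad class of stochastic depletion problems. Xu et al. (2026) prove a tight bound of $1/2$ for greedy selection among expiring options with i.i.d. evaluation times. In our setting, the greedy rule is the unadjusted score, and we claim no novelty for its guarantee. These arguments do not apply to the adjusted index, which can pass over a patient whose benefit is arbitrarily larger than that of the patient it treats. We use a potential function, as is standard in competitive analysis (Sleator and Tarjan 1985). The new ingredient is a potential that carries, for each patient, a distribution of discount factors.

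A third stream studies index policies for restless bandits (Whittle 1988). Asymptotic optimality holds under a global attractor condition (Weber and Weiss 1990, Verloop 2016), while Whittle's index can perform poorly in other cases (Guha et al. 2010, Ghosh et al. 2022). Xiong et al. (2025) study an index based on a linear program for arms that can be pulled once. Gocmen et al. (2025) also adjust an index for the opportunity of later service. They use a capacity price computed from known stationary rates and prove an $O(\sqrt N)$ gap in systems of size $N$. The index studied here uses no information about arrivals, and our bound holds at every system size and for nonstationary admissions.

## 3. Background and Model Formulation

We use the patient model of Ayer et al. Periods are $t=1,2,\dots$, the discount factor is $\beta\in(0,1]$, and at most $M$ patients are treated in each period.

- **States.** A patient's state is $s=(i,j,k)$: health state, remaining sentence and age. Health state 1 is uninfected. States $7,\dots,11$ are the fibrosis stages F0–F4, and states $2,\dots,6$ are their cured counterparts. States 12, 13 and 14 are decompensated cirrhosis, liver cancer and death. An inmate is *eligible* if he is in one of F0–F4.
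- **Progression.** Untreated health follows an upper triangular matrix $R$. Each of the states $1,\dots,6$ leads only to itself or to death.
- **Treatment.** A treatment cures an eligible patient with probability $q\in(0,1]$, independently of everything else. Thus $Q_{i,i-5}=q$ and $Q_{i,i}=1-q$ for eligible $i$, and $Q_{i,i}=1$ otherwise. A treated patient moves according to $QR$.
- **Rewards.** A patient earns $r_{i,k}$ in each period in prison and a lump sum $z_{i,k}$ on release.
- **Admissions.** Finitely many patients are admitted in each period, and the initial inmates count as admitted in period 1. Admission times and initial states form an arbitrary process that is independent of health transitions and treatment. A special case is the *replacement model* of Ayer et al., in which each released inmate is replaced by an i.i.d. draw.

Throughout, we assume the following part of their Condition 1.

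**CONDITION 1.** *The mortality $R_{i,14}$ is non-decreasing in $i$, and $r_{i,k}$ and $z_{i,k}$ are non-increasing in $i$.*

Let $R_\alpha=\alpha QR+(1-\alpha)R$. The index of Ayer et al. is
$$\bar W^\alpha_{i,j,k}=\beta\,\mathbf e_i^T(QR-R)\Big(\sum_{j'=1}^{j-1}\beta^{j'-1}R_\alpha^{j'-1}r_{:,k+j'}+\beta^{j-1}R_\alpha^{j-1}z_{:,k+j}\Big).\tag{1}$$
Let $N'_t$ be the number of eligible patients in period $t$. An *adjusted policy* chooses $\alpha_t\in[0,1]$ and treats the $\min\{M,N'_t\}$ eligible patients with the largest $\bar W^{\alpha_t}$, breaking ties arbitrarily. The *capacity-adjusted policy*, CA, takes $\alpha_t=\min\{1,M/N'_t\}$.

Let $G(\sigma)$ be the expected discounted QALY gain of a policy $\sigma$ over no treatment, and let $G^*=\sup_\sigma G(\sigma)$. We allow $\sigma$ to know all future admissions, but not future health transitions or treatment outcomes.

We now rewrite the index. For an eligible state $s$, let $g(s)$ be the expected gain from a cure in the current period, relative to no cure in prison. Let $P$ be the untreated transition matrix on eligible states, killed when the patient is released or becomes ineligible. The *delay cost* $c=g-\beta Pg$ is the loss from postponing a cure by one period. Proofs omitted from the main text are in Appendix A.

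**LEMMA 1.** *We have $c\ge0$, and $\bar W^\alpha=q\sum_{u\ge0}(1-\alpha q)^u\beta^uP^uc$.*

Lemma 1 says that the adjustment discounts future delay costs by the extra factor $1-\alpha q$.

Give each patient $p$ an untreated trajectory $(X_{p,t})$, which he follows until he is cured. Let $\mathcal F_t$ be generated by all admissions and by these trajectories up to period $t$. Put $c_{p,t}=\beta^{t-1}c(X_{p,t})$ while the trajectory is in prison and eligible, and $c_{p,t}=0$ otherwise. We assume that $\mathbb E\sum_{p,t}c_{p,t}<\infty$. For $x\in[0,1]$, define
$$D_{p,t}(x)=\mathbb E\Big[\sum_{u\ge t}x^{u-t}c_{p,u}\,\Big|\,\mathcal F_t\Big]=c_{p,t}+x\,\mathbb E[D_{p,t+1}(x)\mid\mathcal F_t].\tag{2}$$
This function is nonnegative and non-decreasing in $x$. By Lemma 1, an adjusted policy ranks patients by $D_{p,t}(x_t)$, where $x_t=1-\alpha_tq$. Since $g=\sum_u\beta^uP^uc$, every policy satisfies
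$$G(\sigma)=\mathbb E\sum_{p,t}c_{p,t}\,\mathbb 1\{\sigma\text{ cures }p\text{ by period }t\}=q\,\mathbb E\sum_t\ \sum_{p\text{ treated at }t}D_{p,t}(1).\tag{3}$$

## 4. Worst-Case Analysis of the Capacity-Adjusted Index

Define
$$C=\frac1{1-\delta}=2.4773\ldots,\qquad \rho=\frac1{1+C}=\frac{1-\delta}{2-\delta}.$$
In §4.1 we show that CA earns at least $\rho G^*$, and in §4.2 that $\rho$ cannot be increased.

### 4.1. A Performance Guarantee

Fix an adjusted policy $A$ and any policy $\sigma$. Run them on the same untreated trajectories, with independent treatment outcomes. Let $\mathcal N_t$ and $\mathcal M_t$ be the eligible and treated sets under $A$. Let $\mathcal G_t$ consist of $\mathcal F_t$ and the history of $A$ up to its choice of $\mathcal M_t$.

Let $w_{p,t}$ be the probability, given all admissions and untreated trajectories, that $\sigma$ cures $p$ by period $t$. Because $\sigma$ does not see future transitions, $w_{p,t}$ is $\mathcal F_t$-measurable. It is zero before admission. Its increment $\Delta w_{p,t}=w_{p,t}-w_{p,t-1}$ is $q$ times the conditional probability that $\sigma$ treats $p$ in period $t$. Hence
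$$0\le\Delta w_{p,t}\le q(1-w_{p,t-1}),\qquad \sum_p\Delta w_{p,t}\le qM.\tag{4}$$

Policy $A$ falls behind only by paying delay costs for patients whom $\sigma$ has cured. The next definition lets us charge these costs to index values. We write $|\lambda|$ for the total mass of a measure $\lambda$.

**Definition 1 (Cover).** A *cover* assigns to each $t$ and $p\in\mathcal N_t$ measures $\lambda_{p,t},\nu_{p,t}$ on $[0,1]$ and a number $y_{p,t}\ge0$, all $\mathcal G_t$-measurable, such that:

- (C1) $|\lambda_{p,t}|=w_{p,t}$;
- (C2) $\nu_{p,t}=0$ if $p$ is newly admitted, and $\nu_{p,t}(dx)\le x\,\lambda_{p,t-1}(dx)$ otherwise;
- (C3) $\int D_{p,t}\,d\lambda_{p,t}\le\int D_{p,t}\,d\nu_{p,t}+y_{p,t}D_{p,t}(x_t)$.

Intuitively, a unit of cover at $x$ pays a share $x^u$ of the patient's delay cost $u$ periods later. The measure $\nu$ is the cover left from earlier periods, and $y$ is the amount bought at the patient's current score.

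**LEMMA 2.** *Suppose that a cover satisfies $\sum_{p\in\mathcal N_t}y_{p,t}\le\Gamma qM$ and $(1-q)y_{p,t}\le\Gamma q$ for all $t$ and $p\in\mathcal N_t$. Then $G(\sigma)\le(1+\Gamma)G(A)$.*

**LEMMA 3.** *For each real $n\ge1/q$, there are a finite measure $\mu_n$ on $[0,1-1/n]$ and a function $\varphi_n$ with $0\le\varphi_n(x)\le x$ such that:*

1. *$|\mu_n|\ge n$ and $\int(1-\varphi_n)\,d\mu_n\le C-1$;*
2. *if $1/q\le n'\le n+1$, the restriction of $\varphi_n\mu_n$ to $[0,1-1/n']$ is at most $\mu_{n'}$;*
3. *if $q<\rho$, then $\varphi_n\ge1-(C-1)q$ holds $\mu_n$-almost everywhere.*

Lemma 2 reduces the problem to maintaining a cover with bounded purchases. Lemma 3 supplies a profile for the total cover of a backlog of size $qMn$. The profile loses at most $C-1$ units per period, and it remains usable if the backlog grows by one unit or shrinks by any amount.

To see informally where $C$ comes from, suppose that $N'_t\approx qMt$. Cover bought at time $s$ then decays at rate $1/s$. Buying at rate $C$ leaves
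$$C\int_0^te^{-(t-s)/s}\,ds=Ct\int_0^\infty\frac{e^{-y}}{(1+y)^2}\,dy=C(1-\delta)t\tag{5}$$
units at time $t$, and this must equal the backlog $t$.

**THEOREM 1.** *Under Condition 1, for every $M$, $q$, $\beta$ and every admission process of §3,*
$$G(\mathrm{CA})\ge\frac{1-\delta}{2-\delta}\,G^*.$$

*Proof.* Take $A=\mathrm{CA}$, fix $\sigma$, and define
$$n_t=\max\Big\{\frac1q,\ \frac1{qM}\sum_{p\in\mathcal N_t}w_{p,t}\Big\},\qquad\zeta_t=1-\frac1{n_t}.$$
Every patient in $\mathcal N_t$ is either new or in $\mathcal N_{t-1}$, so (4) gives $n_t\le n_{t-1}+1$. Since $w_{p,t}\le1$, we also have $n_t\le1/(q\alpha_t)$, and hence $\zeta_t\le x_t$.

We construct a cover by induction on $t$, maintaining
$$\sum_{p\in\mathcal N_t}\lambda_{p,t}\le qM\mu_{n_t}.\tag{6}$$
Set $\nu_{p,t}=0$ for new patients and $\nu_{p,t}=\varphi_{n_{t-1}}\lambda_{p,t-1}$ for the others. Then (C2) holds and $|\nu_{p,t}|\le w_{p,t}$. Let $\nu^-_{p,t}$ be the restriction of $\nu_{p,t}$ to $[0,\zeta_t]$, and put
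$$\Lambda_t=qM\mu_{n_t}-\sum_{p\in\mathcal N_t}\nu^-_{p,t}.$$
This is a nonnegative measure: for $t=1$ the sum is zero, and for $t\ge2$ we use (6) for $t-1$ and Lemma 3(2). By Lemma 3(1),
$$|\Lambda_t|\ge\sum_{p\in\mathcal N_t}\big(w_{p,t}-|\nu^-_{p,t}|\big).$$
Therefore
$$\lambda_{p,t}=\nu^-_{p,t}+\big(w_{p,t}-|\nu^-_{p,t}|\big)\frac{\Lambda_t}{|\Lambda_t|}$$
satisfies (C1) and (6). If $\Lambda_t=0$, all the coefficients vanish and we omit the second term.

Set $y_{p,t}=w_{p,t}-|\nu_{p,t}|$. The measure $\Lambda_t$ lies on $[0,\zeta_t]$, while $\nu_{p,t}-\nu^-_{p,t}$ lies above $\zeta_t$. Since $D_{p,t}$ is non-decreasing,
$$\begin{aligned}\int D_{p,t}\,d\lambda_{p,t}&\le\int D_{p,t}\,d\nu^-_{p,t}+\big(|\nu_{p,t}|-|\nu^-_{p,t}|+y_{p,t}\big)D_{p,t}(\zeta_t)\\&\le\int D_{p,t}\,d\nu_{p,t}+y_{p,t}D_{p,t}(x_t),\end{aligned}$$
which is (C3).

It remains to bound the purchases. With $\lambda_{p,t-1}=0$ for new patients,
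$$y_{p,t}=\Delta w_{p,t}+\int(1-\varphi_{n_{t-1}})\,d\lambda_{p,t-1}.$$
By (4), (6) and Lemma 3(1), $\sum_py_{p,t}\le qM+(C-1)qM=CqM$. If $q\ge\rho$, then $(1-q)y_{p,t}\le1-q\le Cq$. If $q<\rho$, then (4), (6) and Lemma 3(3) give $y_{p,t}\le q+(C-1)q=Cq$. Lemma 2 now yields $G(\sigma)\le(1+C)G(\mathrm{CA})$. □

Ayer et al. calibrate a common cure probability of 0.97, but their model lets it depend on the fibrosis stage. The guarantee changes little when all the probabilities are high.

**PROPOSITION 1.** *If the cure probabilities $Q_{i,i-5}$ depend on $i$ and are all at least $\underline q>0$, then $G(\mathrm{CA})\ge\underline q\,G^*/(\underline q+C)$.*

For $\underline q=0.95$, this fraction exceeds $0.277$.

### 4.2. Tightness of the Guarantee

The worst instances have two types of patients. Type A patients accumulate steadily and share a distant release date, so CA keeps postponing them. Type B patients have a small chance of progressing. CA spends its capacity on them, whereas a better policy waits to see who progresses.

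**THEOREM 2.** *Fix $M\ge1$, $q\in(0,1]$ and $\beta\in(0,1]$. Over all instances of §3 that satisfy Condition 1 and $G^*>0$, with no bound on sentence lengths, ages or rewards,*
$$\inf\frac{G(\mathrm{CA})}{G^*}=\frac{1-\delta}{2-\delta}.$$
*Instances with finitely many deterministic admissions approach the infimum.*

*Proof.* By Theorem 1, it suffices to construct the instances. Fix an integer $K\ge3$ and let $L=K^2$. Divide time into blocks of $B$ periods, and put $m=\lceil qMB\rceil$ and $\varepsilon=B^{-3}$. Asymptotic notation refers to $B\to\infty$ with $K$ fixed.

The only untreated health transition is from F0 to F1, with probability $\varepsilon$ per period. Pre-release rewards are the same in all living states. The lump sum is reduced by a penalty if the patient is released in F1 or a worse state. We give each cohort its own age at release, so that we can choose the present value of its penalty freely. Condition 1 holds, and a patient's delay cost is zero except in his last period.

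At the start of block $b=1,\dots,L$, admit two cohorts:

- $m$ type A patients in F4, with last period $T=(L+K-1)B$ and penalty 1;
- $m$ type B patients in F0, with last period $T_b=(b+K-1)B$ and penalty $v_b/(1-(1-\varepsilon)^{KB})$, where
$$v_b=\Big(1+\frac2K\Big)\exp\Big(-\frac{L-b}{b+K+1}\Big).$$

A type B patient has a sentence of $KB$ periods, so his expected penalty without treatment is $v_b$.

*The gain of CA.* Let $t$ lie in block $b\le L$. Then $N'_t\le(b+K)m$, so for large $B$,
$$x_t^B\le e^{-\alpha_tqB}\le e^{-1/(b+K+1)}.$$
A type A patient has score $x_t^{T-t}$. An uncured type B patient of block $b$ has at least $(K-1)B$ periods left. By concavity of $j\mapsto1-(1-\varepsilon)^j$, his score is at least $x_t^{T_b-t}(1-1/K)v_b$. Moreover,
$$(1-1/K)v_b>e^{-(L-b)/(b+K+1)}\ge x_t^{T-T_b}.$$
He therefore strictly outranks every type A patient whenever $x_t>0$, and in particular whenever $N'_t>M$.

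It follows that CA treats a type A patient in block $b$ only after it has cured more than $m-M$ of that block's type B patients. Let $Y_b$ be the total number of cures in the block. At most $(Y_b-m+M)^+$ of them are of type A. Since $Y_b$ is stochastically at most $\mathrm{Bin}(MB,q)$, this quantity has mean $O(\sqrt B)$. After block $L$, the expected number of cures is at most $Km$. The gain from type B patients cannot exceed their total expected penalty. Hence
$$G(\mathrm{CA})\le m\Big(K+\sum_bv_b\Big)+o(B).$$

*The gain of a better policy.* Let $\sigma$ treat F1 patients first and use the remaining capacity on the type A patients of the current block. With probability $1-O(1/B)$, nobody reaches F1. On that event, the number of type A cures in each of the first $L$ blocks is stochastically at least $\min\{m-M,\mathrm{Bin}(MB,q)\}$, which has mean $m-o(B)$.

Now condition on a given type B trajectory reaching F1 by release. With probability $1-o(1)$, no other trajectory does so, and this one does so with at least $\sqrt B$ periods left. The patient is then cured with probability $1-o(1)$. Hence
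$$G(\sigma)\ge m\Big(L+\sum_bv_b\Big)-o(B).$$

Letting $B\to\infty$ shows that the infimum is at most $(K+\sum_bv_b)/(L+\sum_bv_b)$. As $K\to\infty$, we have $K/L\to0$, and bounded convergence and (5) give
$$\frac1L\sum_bv_b\to\int_0^1e^{-(1-s)/s}\,ds=1-\delta.$$
The bound therefore tends to $(1-\delta)/(2-\delta)$. □

## 5. Comparison of Policies and Policy Implications

In this section, we first isolate the effect of population growth (§5.1). We then ask which other rules have a guarantee (§5.2).

### 5.1. Shrinking and Steady Populations

**PROPOSITION 2.** *Suppose that an adjusted policy $A$ almost surely has $\alpha_t$ non-decreasing in $t$ and $\alpha_tN'_t\le\kappa M$ for all $t$. Then $G(A)\ge G^*/(2+\kappa)$. In particular, $G(\mathrm{CA})\ge G^*/3$ if $N'_t$ never increases under CA.*

The case $\kappa=0$ recovers the greedy bound of $1/2$ for the unadjusted score.

**PROPOSITION 3.** *Let $q=\beta=1$. The ratio $G(\mathrm{CA})/G^*$ can be made smaller than any number above $1/3$ in each of the following classes:*

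1. *instances in which $N'_t$ never increases under CA, for any fixed $M$;*
2. *instances of the replacement model with a finite admission horizon, with $M$ allowed to be large.*

Thus the drop from $1/2$ to $1/3$ already occurs in a steady population, and the further drop to $0.2875\ldots$ requires growth. For the replacement model as a whole, the worst-case ratio lies between $\rho$ and $1/3$.

### 5.2. Other Forecasts and Benchmark Policies

One could replace $M/N'$ by any forecast $\alpha_t=a(N'_t)\in[0,1]$. Call this policy $A_a$. We also consider the three benchmarks of Ayer et al. The health state policy treats the most advanced fibrosis first. The myopic policy ranks by $\sum_{i'}(QR-R)_{i,i'}r_{i',k}$. Whittle's index ranks by the smallest per-period subsidy at which withholding treatment is optimal for a single patient.

**PROPOSITION 4.** *Fix $M$, and take worst cases over the instances of Theorem 2's statement.*

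1. *If $a(N)\le\kappa M/N$ for all $N$, where $\kappa\ge1$, then $G(A_a)\ge G^*/(1+\kappa C)$ for all $q$ and $\beta$.*
2. *If $q=1$ and $\sup_NNa(N)=\infty$, the worst-case ratio of $A_a$ is zero.*
3. *If $q=1$ and $\beta<1$, the worst-case ratios of the health state, myopic and Whittle's index policies are zero.*

With a perfect cure, $M/N'$ is therefore, up to a constant factor, the most optimistic forecast of this form that keeps a guarantee. In particular, fixing $\alpha$ at a positive historical treatment rate forfeits the guarantee. Table 1 collects the results.

**Table 1. Worst-case fraction of the optimal QALY gain ($q=1$, $\beta<1$).**

| Policy | Fraction |
|---|---|
| Health state, myopic, Whittle's index | $0$ |
| Index (1) with a fixed $\alpha>0$ | $0$ |
| Capacity-adjusted index | exactly $0.2875\ldots$ |
| Capacity-adjusted index, non-increasing $N'_t$ | at least $1/3$ |
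| Index (1) with $\alpha=0$ | at least $1/2$ |

## 6. Discussion and Conclusion

We have determined the exact worst-case performance of the capacity-adjusted index under exogenous admissions. Recomputing $\alpha$ from the current eligible population protects the index against the errors of its own forecast, at every capacity and cure probability. The protection is weaker than that of the unadjusted score, and it is weakest when postponed patients accumulate ahead of a common release date.

The analysis has limitations. First, our worst instances use long sentences and rare, large losses. They do not contradict the good simulated performance that Ayer et al. report for Georgia. Second, we have not determined the exact ratio for i.i.d. admissions or for stage-dependent cure probabilities. Third, like their analytical model, ours excludes transmission inside the prison.

## Appendix A. Proofs of Analytical Results

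**Proof of Lemma 1.** The number $c(i,j,k)$ is the difference in value between two copies of a patient. The first is cured now. The second is cured in the next period if he is still eligible. From the next period on, the first copy stays in state $i-5$ until he dies. Every state that the second copy visits, and every row of $R$ that he uses, has index at least $i-5$. By Condition 1, we can couple the copies so that the second dies no later than the first. His health state is then never better, so $c\ge0$.

For the formula, we allow $q$ to depend on the state, as Proposition 1 requires. Let $U$ be the gain from treating an eligible patient with probability $\alpha$ in every period. Then
$$U=\alpha qg+(1-\alpha q)\beta PU.$$
The last factor in (1) is the value of this lottery from the next period on. It equals the no-treatment value plus $U$, where $U=0$ outside the eligible states. Row $i$ of $QR-R$ is $q(R_{i-5}-R_i)$, so $\bar W^\alpha=qd$ with $d=g-\beta PU$. Substitution gives $U=g-(1-\alpha q)d$, and hence
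$$d=c+\beta P\big[(1-\alpha q)d\big].\tag{7}$$
Sentences are finite, so iterating (7) with constant $q$ gives the formula. □

**Proof of Lemma 2.** Let $\mathcal U_t\subseteq\mathcal N_t$ be the patients whom $A$ does not cure in period $t$. By (3) and $w_{p,t}\le1$,
$$G(\sigma)-G(A)\le\mathbb E\sum_t\sum_{p\in\mathcal U_t}w_{p,t}c_{p,t}.$$
Define $\Phi_t=\sum_{p\in\mathcal N_t}\int D_{p,t}\,d\nu_{p,t}$. It is nonnegative and integrable, and $\Phi_1=0$. By (C2),
$$\Phi_{t+1}\le\sum_{p\in\mathcal U_t}\int xD_{p,t+1}(x)\,\lambda_{p,t}(dx).$$
Given $\mathcal G_t$, patient $p$ belongs to $\mathcal U_t$ with probability $s_{p,t}=1-q\mathbb 1\{p\in\mathcal M_t\}$, independently of the untreated trajectories. Using (C1) and (2), and then (C3) and $s_{p,t}\le1$,
$$\begin{aligned}\mathbb E\Big[\sum_{p\in\mathcal U_t}w_{p,t}c_{p,t}+\Phi_{t+1}\,\Big|\,\mathcal G_t\Big]&\le\sum_{p\in\mathcal N_t}s_{p,t}\int D_{p,t}\,d\lambda_{p,t}\\&\le\Phi_t+\sum_{p\in\mathcal N_t}s_{p,t}y_{p,t}D_{p,t}(x_t).\end{aligned}$$
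Take expectations, sum over $t\le T$, drop $\mathbb E\Phi_{T+1}$ and let $T\to\infty$. This gives
$$G(\sigma)-G(A)\le\mathbb E\sum_t\sum_{p\in\mathcal N_t}s_{p,t}y_{p,t}D_{p,t}(x_t).\tag{8}$$

Next, suppose that $\mathcal M_t$ contains the largest values of some score $h_p\ge0$. Suppose also that weights $\hat y_p\ge0$ sum to at most $\gamma M$ and satisfy $\hat y_p\le\gamma$ on $\mathcal M_t$. Let $\theta$ be the smallest score in $\mathcal M_t$ if $N'_t>M$, and let $\theta=0$ otherwise. Then
$$\sum_{p\in\mathcal N_t}\hat y_ph_p\le\gamma M\theta+\gamma\sum_{p\in\mathcal M_t}(h_p-\theta)=\gamma\sum_{p\in\mathcal M_t}h_p.\tag{9}$$
Apply (9) with $h_p=D_{p,t}(x_t)$, $\hat y_p=s_{p,t}y_{p,t}$ and $\gamma=\Gamma q$. Since $D_{p,t}(x_t)\le D_{p,t}(1)$, (3) shows that the right side of (8) is at most $\Gamma G(A)$. □

**Proof of Lemma 3.** The only numerical fact that we use is $1+\sqrt2\le C\le5/2$. For real $n\ge1$, put $\zeta=1-1/n$ and
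$$f_n(x)=\frac{eC\,x^{n-1}}{(1-x)^2},\qquad I_n=\int_0^\zeta(1-x)f_n(x)\,dx,\qquad J_n=\int_0^\zeta xf_n(x)\,dx.$$
We first prove three estimates. The first two are trivial for $n=1$, so let $n>1$.

*(a) $I_n\le C-1$.* Substitute $x=e^{-y}$. By convexity, $y_0=-\ln\zeta=\int_{n-1}^ndu/u$ is at least $1/(n-\frac12)$. Since $2\sinh(y/2)\ge y$,
$$I_n=eC\int_{y_0}^\infty\frac{e^{-(n-1/2)y}}{2\sinh(y/2)}\,dy\le eC\int_1^\infty\frac{e^{-u}}u\,du=C\delta=C-1.$$

*(b) $J_n\ge n-(C-1)$.* Put $a=C-1$ and $b=5-2C\in[0,1)$. We may assume that $n>a$. Let $Y$ have density $ye^{-y}$ on $(0,\infty)$, and given $Y$, let $Z$ be Poisson with mean $(n-1)Y$. Then $\Pr(Z=j)=(j+1)\zeta^j/n^2$. Expanding $(1-x)^{-2}$ and applying Jensen's inequality given $Y$,
$$J_n=eCn^2\zeta^{n+1}\,\mathbb E\frac1{n+1+Z}\ge eCn^2\zeta^{n+1}\,\mathbb E\frac1{2+(n-1)(1+Y)}.$$
Let $V=1/(1+Y)$. Then $\mathbb EV=1-\delta=1/C$ and $\mathbb EV^2=2\delta-1=(C-2)/C$. By the Cauchy–Schwarz inequality, the last expectation is
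$$\mathbb E\frac{V^2}{2V^2+(n-1)V}\ge\frac{(\mathbb EV)^2}{2\,\mathbb EV^2+(n-1)\,\mathbb EV}=\frac1{C(n-b)}.$$
Thus $J_n\ge ne\zeta^{n+1}/(1-b/n)$, and it suffices to show that $e\zeta^{n+1}\ge(1-a/n)(1-b/n)$. The logarithms of the two sides are, respectively,
$$-\sum_{k\ge1}\frac{1+k/(k+1)}{kn^k}\qquad\text{and}\qquad-\sum_{k\ge1}\frac{a^k+b^k}{kn^k}.$$
The inequality holds term by term, because $a+b=4-C\ge3/2$ and $a^k\ge a^2\ge2$ for $k\ge2$.

*(c) $I_n+J_n\ge n$ if $n\ge C+1$.* Integration by parts gives $I_n+J_n=(n-1)(eC\zeta^{n-1}-I_n)$. Also,
$$\ln(e\zeta^{n-1})=\sum_{k\ge1}\frac1{k(k+1)n^k}\ge\sum_{k\ge1}\frac1{k(2n)^k}=\ln\frac{2n}{2n-1}.$$
Together with (a), this yields
$$I_n+J_n\ge n-1+\frac{C(n-1)}{2n-1}\ge n-1+\frac{C^2}{2C+1}\ge n.$$

We now construct the measures.

*Case $q\ge\rho$.* Let $\mu_n$ have density $f_n$ on $(0,\zeta]$ and an atom of mass $(n-I_n-J_n)^+$ at 0. Let $\varphi_n(x)=x$. Then $|\mu_n|\ge n$, and by (a) and (b),
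$$\int(1-\varphi_n)\,d\mu_n=\max\{I_n,\,n-J_n\}\le C-1.$$
Property 2 holds because $\varphi_n$ removes the atom and $xf_n(x)=f_{n+1}(x)\le f_{n'}(x)$. Property 3 is vacuous.

*Case $q<\rho$.* Here $n\ge1/q>C+1$, so (c) applies. Let $\mu_n$ have density $f_n$ on $(1-q,\zeta]$ and an atom of mass $S_n=\int_0^{1-q}f_n(x)\,dx$ at $1-q$. Set $\varphi_n(1-q)=S_{n+1}/S_n$, which is at most $1-q$, and $\varphi_n(x)=x$ elsewhere. Then $|\mu_n|=I_n+J_n$ and $\int(1-\varphi_n)\,d\mu_n=I_n$, which gives property 1. Property 2 follows from $f_{n+1}\le f_{n'}$ and $S_{n+1}\le S_{n'}$.

Finally, $\ln S_n$ is convex in $n$ by Hölder's inequality, so $S_{n+1}/S_n$ is non-decreasing. At $n=1/q$, this ratio equals $1-I_n/(I_n+J_n)$, which is at least $1-(C-1)q$ by (a) and (c). On the rest of the support, $\varphi_n(x)>1-q\ge1-(C-1)q$. This proves property 3. □

**Proof of Proposition 1.** Let $q_{p,t}$ be the cure probability of patient $p$ in period $t$, and let $h_{p,t}$ be $\beta^{t-1}$ times his index. By (7) and $c\ge0$,
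$$\underline q\,D_{p,t}(1-\alpha_t)\le h_{p,t}\le q_{p,t}D_{p,t}(1).$$
The weights $w$ satisfy (4) with $q$ replaced by 1. The construction of Theorem 1 for $q=1$ therefore gives a cover with $x_t=1-\alpha_t$, $\sum_py_{p,t}\le CM$ and $y_{p,t}\le1\le C$. The derivation of (8) remains valid with $s_{p,t}=1-q_{p,t}\mathbb 1\{p\in\mathcal M_t\}$. Applying (9) to the scores $h_{p,t}$ with $\gamma=C$,
$$G(\sigma)-G(\mathrm{CA})\le\frac C{\underline q}\,\mathbb E\sum_t\sum_{p\in\mathcal M_t}q_{p,t}D_{p,t}(1)=\frac C{\underline q}\,G(\mathrm{CA}).\qquad\square$$

**Proof of Proposition 2.** Let $\lambda_{p,t}$ be an atom of mass $w_{p,t}$ at $x_t$. Set $\nu_{p,t}=x_{t-1}\lambda_{p,t-1}$, or zero for a new patient, and $y_{p,t}=w_{p,t}-|\nu_{p,t}|$. Since $x_t\le x_{t-1}$, this is a cover. By (4),
$$y_{p,t}=\Delta w_{p,t}+\alpha_{t-1}q\,w_{p,t-1}\le q,\qquad\sum_py_{p,t}\le qM+q\alpha_{t-1}N'_{t-1}\le(1+\kappa)qM.$$
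Apply Lemma 2 with $\Gamma=1+\kappa$. □

**Proof of Proposition 3.** Fix integers $\ell\ge3$ and $T$, and $\varepsilon\in(0,1/2)$. Let F0 progress to F1 with probability $\varepsilon$, let F1 progress to F2 surely, and allow no other untreated transition. The pre-release reward is lower by $1/(\ell+3)$ in F4 and worse states. A release penalty, set through age as in Theorem 2, applies in F2 and worse states. There are two types of patients.

- Type A is in F4, with sentence $\ell$ and penalty 1. His delay cost is 1 in his last period and $1/(\ell+3)$ before it. A cure on admission gains $g_A=(2\ell+2)/(\ell+3)$. By backward induction in (2), his score is at most 1 whenever $\alpha_t\ge1/(\ell+3)$.
- Type B is in F0, with sentence 2 and penalty $v/\varepsilon$, where $v=1+2/\ell$. His only delay cost is $v/\varepsilon$, incurred if he is in F1 in his second period. His score on admission is $(1-\alpha_t)v$, which exceeds 1 whenever $\alpha_t\le1/(\ell+1)$.

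Thus CA treats no type A patient in a period that has at least $M$ new type B patients and $(\ell+1)M\le N'_t\le(\ell+3)M$. Let $\sigma$ treat F1 patients first and new type A patients with the remaining capacity.

For part 1, admit $M$ patients of each type in each period $t\le T$. In period 1, add $M$ type A patients with each of the remaining sentences $1,\dots,\ell-1$. By induction, CA treats exactly the new type B patients and $N'_t=(\ell+1)M$ for $t\le T$. Afterwards $N'_t$ cannot increase. Hence
$$G(\mathrm{CA})\le MTv+2\ell M,\qquad G(\sigma)\ge MT\big(v+(1-\varepsilon)g_A\big).$$

For part 2, take a prison with $(\ell+3)M$ cells. Up to period $T$, each released inmate is replaced by a patient of type A or B with equal probability. Initialize the cells independently and uniformly over $\ell+2$ possibilities: type A with remaining sentence $1,\dots,\ell$; a new type B patient; or an uninfected inmate with one period left. In every period $t\le T$, a cell then holds a type A patient with probability $\ell/(\ell+2)$, and a new patient of a given type with probability $1/(\ell+2)$.

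Let $M\to\infty$. With probability tending to one, every period $t\le T$ has at least $\ell M$ type A patients and at least $M$ new patients of each type, and no period has more than $2\varepsilon M$ trajectories in F1. On this event, by induction, CA treats no type A patient up to period $T$. All gains are $O(M)$, so
$$G(\mathrm{CA})\le\tfrac{\ell+3}{\ell+2}MTv+2(\ell+3)M+o(M),\qquad G(\sigma)\ge MT\big(v+(1-2\varepsilon)g_A\big)-o(M).$$

In both parts, now let $T\to\infty$, then $\varepsilon\to0$, then $\ell\to\infty$. Since $v\to1$ and $g_A\to2$, the bound on the ratio tends to $1/3$. □

**Proof of Proposition 4.** For part 1, repeat the construction of Theorem 1 with $\kappa M$ in place of $M$. Inequality (4) still holds, and $\zeta_t\le x_t$ because $\alpha_t\le\min\{1,\kappa M/N'_t\}$. We obtain $\sum_py_{p,t}\le\kappa CqM$ and $(1-q)y_{p,t}\le Cq$, so Lemma 2 applies with $\Gamma=\kappa C$.

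For parts 2 and 3, let $R$ be the identity. Let the pre-release reward be lower in F4 and worse states than in the others, and let a release penalty apply in F1 and worse states. Fix $N\ge2M$ and $\eta>0$, and put $T=\lfloor N/M\rfloor-1$. Start with $N-M$ patients in F1, each with last period $T$ and a penalty of present value 1. Treating only these patients shows that $G^*\ge MT$. In each period $t\le T$, also admit $M$ patients in F4 with one-period sentences.

For part 2, choose $N$ with $a(N)>0$, and give the F4 patients of period $t$ a penalty of present value $(1-a(N))^{T-t}+\eta$. By induction, $N'_t=N$ and $A_a$ treats exactly the F4 patients in every period. Hence
$$\frac{G(A_a)}{G^*}\le\frac1{a(N)T}+\eta,$$
which can be made arbitrarily small if $Na(N)$ is unbounded.

For part 3, give the F4 patients a penalty of present value $\eta$. The health state and myopic policies always prefer them. Their Whittle's index is positive. Before period $T$, the Whittle's index of an F1 patient is at most zero. Indeed, for any subsidy $W>0$, curing him in period $T$ removes the same penalty as curing him now, and forgoes only $\beta^{T-t}W<W$ in subsidy. Each of the three policies therefore gains at most $M+MT\eta$. Its ratio is at most $1/T+\eta$, which can be made arbitrarily small. □
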